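# Layer Complexities Add: The Optimal Form of the Spectrally-Normalized Margin Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectrally-normalized margin bound of Bartlett, Foster and Telgarsky combines the complexities $c_\ell$ of a network's layers as $(\sum_\ell c_\ell^{2/3})^{3/2}$. For $L$ comparable layers, it requires a sample size cubic in $L$. We show that **the correct quantity is the plain sum $\sum_\ell c_\ell$**. Under the same assumptions, this saves a factor of up to $L$ in sample size. For every profile of layer norms, the resulting bound on the fat-shattering dimension is attained up to an absolute constant by sufficiently wide networks. The upper bound follows from a new chain rule for compositions of arbitrary Lipschitz function classes, with a constant independent of depth.

## 1 Introduction

Norm-based bounds control the generalization error of a network through the size of its weights. Suppose that layer $\ell$ has spectral norm at most $s_\ell$ and lies within $(2,1)$-distance $b_\ell$ of a fixed reference matrix, such as its initialization. Bartlett et al. (2017) proved that the sample size needed at margin $\gamma$ is, up to logarithms, at most

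$$
\frac{1}{\gamma^2}\Big(\prod_{\ell=1}^L s_\ell\Big)^2\Big(\sum_{\ell=1}^L (b_\ell/s_\ell)^{2/3}\Big)^{3}. \tag{1}
$$

Their lower bound accounts only for the product of spectral norms. They list improvements to the theorem, and lower bounds that would exclude them, as open problems. The last factor of (1) is the unexplained part. Can a deep network really have capacity cubic in its depth? If not, how should the contributions of its layers be combined?

Golowich et al. (2018) drew attention to the cubic dependence. Their depth-independent alternatives use larger norm products or have slower rates. The exponent $2/3$ has meanwhile reappeared in data-dependent bounds (Wei and Ma, 2019) and in bounds for transformers (Edelman et al., 2022).

We determine the correct factor: **it is $(\sum_\ell b_\ell/s_\ell)^2$.** The exponent $2/3$ comes from adding the approximation errors of the layers by the triangle inequality. We instead round each layer's output without bias, so that the squared errors add. This requires no smoothness of the activations.

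The paper makes three contributions.

- **A chain rule.** The metric entropy of a composition of Lipschitz classes is controlled by a Lipschitz-weighted sum of their Gaussian widths (Theorem 1).
- **A sharper margin bound.** We improve (1) under its original assumptions. We also improve the Frobenius-norm bound of Neyshabur et al. (2018) by a factor $L$ in sample size, up to logarithms (Theorem 2).
- **Matching lower bounds.** For every norm profile, our fat-shattering bound is attained up to a constant, including its logarithmic dependence on the width (Theorem 3).

## 2 Related Works

### 2.1 Norm-Based Bounds and Chain Rules

Bartlett et al. (2017) cover one layer at a time. Neyshabur et al. (2018) use a PAC-Bayes argument with a worst-case perturbation bound. Both approaches add errors linearly across layers.

Maurer (2016) proved a chain rule for Gaussian averages. It involves the Gaussian average of difference quotients of the outer class, and its constants compound when it is iterated. Theorem 1 has neither feature.

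Daniely and Granot (2024) and Magen and Shamir (2023) prove lower bounds by storing a labeling in one weight matrix and reading it with a Lipschitz map. We use their idea, with a maximum of linear forms as in Feldman (2016). We additionally spread the labeling across layers and implement the reader with ReLU layers of norm at most one.

### 2.2 Unbiased Compression

Daniely and Granot (2019) bound sample complexity through unbiased estimators with short descriptions. Their result for deep networks assumes constant depth and smooth activations. For two-layer networks, Daniely and Granot (2024) randomly select among approximations of increasing accuracy, a device also used in simulation (Rhee and Glynn, 2015). We apply this device to a generic chaining decomposition.

The recent preprint arXiv:2612.08890 samples coordinates of the hidden layers and controls the mean squared error of the compressed network. It obtains a size-free cover under Frobenius and operator norm constraints, at rate $\epsilon^{-4}$. We also work in mean square, but keep the rate $\epsilon^{-2}$ and the function class of (1).

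The cancellation of cross terms for conditionally unbiased rounding is standard in low-precision training (Chen et al., 2020; Liu et al., 2025). Lemma 2 uses the same cancellation.

### 2.3 Complexity Measures

Throughout, $C$ and $c$ are positive absolute constants. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|A\|_{2,1}$ is the sum of the Euclidean norms of the rows of $A$. Sets of activation matrices carry the Frobenius metric.

**Definition 1 (Width and Packing).** For $T\subset\mathbb R^n$, the Gaussian width is $w(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$, where $g\sim N(0,I)$. The packing number $\mathsf P(T,\epsilon)$ is the largest size of a subset of $T$ whose pairwise distances exceed $\epsilon$. It bounds the $\epsilon$-covering number from above.

**Definition 2 (Fat-Shattering Dimension).** For a real-valued class $\mathcal H$, $\mathrm{fat}_\gamma(\mathcal H)$ is the largest $m$ with the following property. There are points $x_1,\dots,x_m$ in the unit ball and levels $r_1,\dots,r_m$ such that, for every $y\in\{\pm1\}^m$, some $f\in\mathcal H$ satisfies $y_i(f(x_i)-r_i)\ge\gamma$ for all $i$.

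We use three classical facts about bounded sets $T\subset\mathbb R^n$ (Talagrand, 2014; Vershynin, 2018).

- **Majorizing measures.** There is an absolute constant $K$ such that every $T$ has subsets $T_0,T_1,\dots$ with $|T_0|=1$, $|T_j|\le 2^{2^j}$, and
$$\sup_{t\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,T_j)\le K\,w(T). \tag{2}$$
- **Sudakov–Fernique.** If $\phi$ is 1-Lipschitz, then $w(\phi(T))\le w(T)$.
- **Dudley.** For every $\alpha>0$, $\;w(T)\le C\alpha\sqrt n+C\int_\alpha^\infty\sqrt{\ln\mathsf P(T,\epsilon)}\,d\epsilon$.

## 3 A General Framework for Rounding a Forward Pass

We regard the activations of a whole sample as one point of a Euclidean space.

**Assumption 1 (Lipschitz Layers of Bounded Gaussian Width).** The sets $D_0,\dots,D_L$ are closed convex subsets of finite-dimensional Euclidean spaces. For each $\ell$, $\mathcal F_\ell$ is a nonempty family of $\rho_\ell$-Lipschitz maps $D_{\ell-1}\to D_\ell$, with $\rho_\ell>0$. For every $a\in D_{\ell-1}$, the set $\mathcal F_\ell(a)=\{f(a):f\in\mathcal F_\ell\}$ has Gaussian width at most $w_\ell<\infty$.

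Fix $a_0\in D_0$ and define

$$
\mathcal Y=\{f_L\circ\dots\circ f_1(a_0): f_\ell\in\mathcal F_\ell\},\qquad
\mathcal W=\sum_{\ell=1}^L w_\ell\prod_{j>\ell}\rho_j .
$$

Scaling $D_\ell$ by $\prod_{j>\ell}\rho_j$ makes every layer 1-Lipschitz and changes neither $\mathcal Y$ nor $\mathcal W$. In proving Theorem 1, we therefore take $\rho_\ell=1$ and $\mathcal W=\sum_\ell w_\ell$.

### 3.1 Deterministic Rounding

By Sudakov's inequality, describing the output of layer $\ell$ to accuracy $\epsilon_\ell$ costs $O(w_\ell^2/\epsilon_\ell^2)$ bits. Minimizing the total cost subject to $\sum_\ell\epsilon_\ell\le\epsilon$ gives $O\big((\sum_\ell w_\ell^{2/3})^3/\epsilon^2\big)$.

An argument valid in all metric spaces cannot improve this allocation. Let layer $\ell$ add $\pm\eta e_\ell$, and measure distances in the $\ell_1$ norm. Each layer has entropy $O(\eta^2/\epsilon^2)$ at every scale. The composition has entropy of order $L$ at scale $\epsilon=L\eta/2$, which matches $L^3\eta^2/\epsilon^2$. An improvement must therefore use more than the triangle inequality.

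### 3.2 Stochastic Rounding Along a Chain

Let $T$ satisfy $w(T)\le w$, and put $\Gamma=3Kw$. Fix sets $T_j$ as in (2), with $T_0=\{t_0\}$. For $t\in T$, let $\pi_j(t)$ be a nearest point of $T_j$, and let $d_j=\pi_j(t)-\pi_{j-1}(t)$. The triangle inequality and (2) give

$$
t=t_0+\sum_{j\ge1}d_j,\qquad \sum_{j\ge1}2^{j/2}\|d_j\|\le(1+\sqrt2)Kw\le\Gamma. \tag{3}
$$

**Definition 3 (Chained Stochastic Rounding).** Given a resolution $\lambda>0$ and independent thresholds $U=(U_j)_{j\ge1}$, each uniform on $(0,1)$, set

$$
p_j=\min\{1,\lambda2^{-j/2}\|d_j\|\},\qquad
Q_T(t,U)=t_0+\sum_{j:\,U_j<p_j}\frac{d_j}{p_j}.
$$

An increment is likely to be kept when it is large relative to the cost of naming it.

### 3.3 The Rounded Forward Pass

**Definition 4 (Rounded Forward Pass).** Fix $f_1,\dots,f_L$, and let $a_\ell=f_\ell(a_{\ell-1})$. Set $\hat a_0=a_0$ and

$$
\hat a_\ell=\Pi_{D_\ell}\Big(Q_{\mathcal F_\ell(\hat a_{\ell-1})}\big(f_\ell(\hat a_{\ell-1}),U^\ell\big)\Big).
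$$

Here $\Pi_{D_\ell}$ is Euclidean projection, and $U^1,\dots,U^L$ are independent threshold sequences. All layers use the same $\lambda$, and layer $\ell$ uses $\Gamma_\ell=3Kw_\ell$.

The sets in (2) are fixed in advance for each $\mathcal F_\ell(a)$, so they do not depend on the chosen network. Only countably many states are reachable, so no measurability issue arises. Since we round activations rather than weights, each layer keeps its Lipschitz constant.

## 4 Complexity Analysis

### 4.1 Variance and Description Length

**Lemma 1 (One Rounding Step).** For every $t\in T$,

$$
\mathbb E\,Q_T(t,U)=t,\qquad \mathbb E\|Q_T(t,U)-t\|^2\le\Gamma/\lambda .
$$

A decoder that knows $(T_j)$, $\Gamma$, $\lambda$ and $U$ can recover $Q_T(t,U)$ from a self-delimiting binary string of expected length at most $3\lambda\Gamma$.

Appendix A gives the proof. The length bound has no additive constant. A layer of small Gaussian width usually sends the empty string, so we do not pay even one bit per layer.

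### 4.2 Accumulation Across Layers

**Lemma 2 (Squared Errors Add).** Let $\Gamma_*=\sum_\ell\Gamma_\ell=3K\mathcal W$. Then

$$\mathbb E\|\hat a_L-a_L\|^2\le\Gamma_*/\lambda.$$

Given all thresholds, $\hat a_L$ is determined by a string of expected length at most $3\lambda\Gamma_*$.

*Proof.* Write the rounded output of layer $\ell$, before projection, as $f_\ell(\hat a_{\ell-1})+\xi_\ell$. Conditionally on the earlier thresholds, $\xi_\ell$ has mean zero and second moment at most $\Gamma_\ell/\lambda$. Projection does not increase the distance to $a_\ell\in D_\ell$. Hence

$$
\begin{aligned}
\mathbb E\|\hat a_\ell-a_\ell\|^2
&\le\mathbb E\|f_\ell(\hat a_{\ell-1})-f_\ell(a_{\ell-1})\|^2+\mathbb E\|\xi_\ell\|^2\\
&\le\mathbb E\|\hat a_{\ell-1}-a_{\ell-1}\|^2+\Gamma_\ell/\lambda .
\end{aligned}
$$

Summing proves the first claim. For the second, concatenate the strings of Lemma 1. Once the decoder has $\hat a_{\ell-1}$, it knows $\mathcal F_\ell(\hat a_{\ell-1})$ and can decode $\hat a_\ell$. ∎

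The final output $\hat a_L$ is generally biased, since the layers are nonlinear. The proof only needs each new error to be centered when it is introduced.

### 4.3 Chain Rule

**Theorem 1 (Additive Chain Rule).** Under Assumption 1, for every $\epsilon>0$,

$$
\ln\mathsf P(\mathcal Y,\epsilon)\le C\,\frac{\mathcal W^2}{\epsilon^2}. \tag{4}
$$

If $D_L\subset\mathbb R^n$, then also

$$
w(\mathcal Y)\le C\ln(2n)\,\mathcal W. \tag{5}
$$

The proof, in Appendix B, fixes thresholds that work for half of a given packing and then counts strings.

### 4.4 Margin Bound

Fix reference matrices $M_\ell$ and 1-Lipschitz maps $\sigma_\ell$ with $\sigma_\ell(0)=0$. As in Bartlett et al. (2017), the $\sigma_\ell$ need not act coordinatewise. Other Lipschitz constants can be absorbed by rescaling. Let all dimensions be at most $h$, and define

$$
\mathcal H=\big\{x\mapsto\sigma_L(A_L\cdots\sigma_1(A_1x)\cdots):\ \|A_\ell\|\le s_\ell,\ \|A_\ell-M_\ell\|_{2,1}\le b_\ell\big\},
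$$

$$
S=\prod_\ell s_\ell,\qquad B=\sum_\ell\frac{b_\ell}{s_\ell}.
$$

For a data matrix $X$ with columns $x_1,\dots,x_m$, let $\mathcal H(X)$ be the set of output matrices. The multiclass margin is $\mu_f(x,y)=f(x)_y-\max_{j\ne y}f(x)_j$.

**Theorem 2 (Spectrally-Normalized Bound).**

(a) For every $X$ and $\epsilon>0$, $\;\ln\mathsf P(\mathcal H(X),\epsilon)\le C\|X\|_F^2S^2B^2\ln(2h)/\epsilon^2$.

(b) For scalar outputs, $\mathrm{fat}_\gamma(\mathcal H)\le C(SB/\gamma)^2\ln(2h)$.

(c) Fix $\gamma>0$. With probability at least $1-\delta$ over an i.i.d. sample of size $m$, every $f\in\mathcal H$ satisfies

$$
\Pr[\mu_f(x,y)\le0]\le\frac{|\{i:\mu_f(x_i,y_i)\le\gamma\}|}{m}
+C\,\frac{\|X\|_F\,SB\sqrt{\ln(2h)}\,\ln(2m)}{\gamma m}
+3\sqrt{\frac{\ln(2/\delta)}{2m}} .
$$

If the $(2,1)$ constraints are replaced by $\|A_\ell-M_\ell\|_F\le R_\ell$, all three statements hold with $\sqrt h\sum_\ell R_\ell/s_\ell$ in place of $B\sqrt{\ln(2h)}$.

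Appendix C gives the proof. We always have $B^2\le(\sum_\ell(b_\ell/s_\ell)^{2/3})^3$, and the two sides differ by a factor $L$ for equal layers. In the Frobenius case, Neyshabur et al. (2018) have the factor $L^2h\sum_\ell R_\ell^2/s_\ell^2$. By Cauchy–Schwarz, ours is at most $Lh\sum_\ell R_\ell^2/s_\ell^2$.

## 5 Lower Bounds

Call a layer *frozen* if $s_\ell=1$ and $b_\ell=0$. Frozen layers affect neither (1) nor Theorem 2.

**Theorem 3 (Tightness for Every Profile).** Let $s_1,\dots,s_L>0$ and $b_1,\dots,b_L\ge0$ be arbitrary. Suppose that

$$0<\gamma\le S\min\{1,B\}/144\qquad\text{and}\qquad h\ge(SB/\gamma)^3.$$

Each of the following holds for suitable references with $\|M_\ell\|\le s_\ell$.

(a) With $\sigma_1,\dots,\sigma_{L-1}$ equal to the ReLU and a suitable scalar $\sigma_L$,
$$\mathrm{fat}_\gamma(\mathcal H)\ge c\,(SB/\gamma)^2\ln(2h).$$

(b) The same bound holds with ReLU in every hidden layer and a linear output, after appending frozen layers of width at most $h$.

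(c) If $B\le1$, then ReLU layers followed by a single frozen linear output give $\mathrm{fat}_\gamma(\mathcal H)\ge c\,(SB/\gamma)^2$.

In the construction (Appendix D), every layer writes a share of the same sparse codeword, proportional to its budget. Theorems 2 and 3 show that, in this range, the worst-case fat-shattering dimension is

$$
\Theta\bigg(\frac{\ln (2h)}{\gamma^2}\Big(\prod_\ell s_\ell\Big)^2\Big(\sum_\ell\frac{b_\ell}{s_\ell}\Big)^2\bigg).
$$

The logarithm in the general inequality (5) is also nearly optimal, as we prove in Appendix E.

**Proposition 1.** For arbitrarily large $n$, there are families satisfying Assumption 1 with $L=2$ and $\mathcal W>0$ such that $w(\mathcal Y)\ge c\,\mathcal W\ln n/\ln\ln n$.

## 6 Practical Implications

### 6.1 Small Changes in Many Layers

Suppose that fine-tuning spreads a total relative movement $B$ evenly over $L$ layers. The last factor of (1) is then $LB^2$, which diverges with depth. Theorem 2 charges $B^2$, however the movement is allocated.

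Residual networks behave similarly. Consider blocks $Z\mapsto Z+\phi_\ell(Z)/L$, where each $\phi_\ell$ is chosen freely from a class of $s$-Lipschitz maps with Gaussian width at most $w$ at every input. Then $\mathcal W\le e^sw$ at every depth. No relation between successive blocks is needed.

### 6.2 Other Layer Types

To apply Theorem 1, one needs only a Lipschitz constant and a Gaussian width at a fixed input. For example, a convolution multiplies a filter matrix by a matrix of patches. If each input entry occurs at most $p$ times in that matrix, its Frobenius norm is at most $\sqrt p\,\|Z\|_F$. Appendix C then applies with $b_\ell$ equal to $\sqrt p$ times the $(2,1)$ budget of the filters, and $s_\ell$ bounding the operator norm of the convolution.

## 7 Conclusion

The exponent $2/3$ in spectrally-normalized bounds is an artifact of adding errors by the triangle inequality. In Euclidean geometry, unbiased rounding makes both the squared error and the description length additive across layers. The resulting bound depends on the sum of the layer complexities, and it matches the worst-case fat-shattering dimension up to a constant.

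## Limitations

- **Scope of the lower bounds.** Theorem 3 chooses the references. Particular references, such as zero, may admit smaller bounds. Part (b) uses a number of frozen layers exponential in the number of shattered points. Part (c) uses only one, but assumes $B\le1$ and loses the factor $\ln(2h)$.
- **The remaining logarithm.** We do not know whether $\ln(2m)$ is necessary in Theorem 2(c). Proposition 1 concerns general classes.
- **Fixed budgets.** The budgets and the margin are fixed before seeing the data. Choosing them afterwards requires a union bound, as in Bartlett et al. (2017).

## A Proof of Lemma 1

Levels with $d_j=0$ are never kept, and we omit them from the sums.

**Step 1: Mean.** By (3), $\|d_j\|\le\Gamma2^{-j/2}$, so $p_j\le\lambda\Gamma2^{-j}$. Thus only finitely many levels are kept, almost surely. The $j$th random term has mean $d_j$ and expected norm $\|d_j\|$. Since $\sum_j\|d_j\|<\infty$, we get $\mathbb EQ_T(t,U)=t$.

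**Step 2: Variance.** The terms are independent, so

$$
\mathbb E\|Q_T(t,U)-t\|^2=\sum_j\Big(\frac1{p_j}-1\Big)\|d_j\|^2
\le\sum_{j:\,p_j<1}\frac{2^{j/2}\|d_j\|}{\lambda}\le\frac\Gamma\lambda .
$$

**Step 3: Encoding.** Call level $j$ *eligible* if $U_j<\lambda\Gamma2^{-j}$. The decoder knows the eligible levels, and every kept level is eligible. The expected number of eligible levels is at most $\lambda\Gamma$.

For each eligible level in increasing order, send one bit indicating whether it is kept. If it is kept, also send $d_j\in T_j-T_{j-1}$ using $2^{j+1}$ bits. The decoder computes $p_j$ from $d_j$, and it knows where the string ends. The expected length is at most

$$
\lambda\Gamma+\sum_jp_j2^{j+1}\le\lambda\Gamma+2\lambda\sum_j2^{j/2}\|d_j\|\le3\lambda\Gamma. \qquad∎
$$

## B Proof of Theorem 1

**Step 1: Diameter.** By (3), each $\mathcal F_\ell(a)$ has diameter at most $2\Gamma_\ell$. Changing one layer at a time shows that $\operatorname{diam}\mathcal Y\le2\Gamma_*$. Hence (4) is trivial unless $\epsilon<2\Gamma_*$, which we now assume.

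**Step 2: One network.** Take $\lambda=16\Gamma_*/\epsilon^2$ and $N=12\lambda\Gamma_*=192\Gamma_*^2/\epsilon^2$. By Lemma 2 and Markov's inequality, $\|\hat a_L-a_L\|>\epsilon/2$ has probability at most $1/4$. The string is longer than $N$ with probability at most $1/4$. Call the thresholds *good* for the network if neither event occurs. They are good with probability at least $1/2$.

**Step 3: Counting.** Let $P\subset\mathcal Y$ be finite, with pairwise distances exceeding $\epsilon$. Choose one network for each of its points. By averaging, some realization of the thresholds is good for at least half of these networks.

Fix that realization. Two of these networks cannot have the same string, because their outputs would both lie within $\epsilon/2$ of the same decoded point. There are fewer than $2^{N+1}$ strings of length at most $N$. Therefore

$$\log_2|P|\le N+2\le200\,\Gamma_*^2/\epsilon^2,$$

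which proves (4).

**Step 4: Gaussian width.** If $\mathcal W=0$, then $\mathcal Y$ is a single point. Otherwise apply Dudley's inequality with $\alpha=\Gamma_*/\sqrt n$. The integrand vanishes beyond $2\Gamma_*$, so

$$
w(\mathcal Y)\le C\Gamma_*+C\int_{\Gamma_*/\sqrt n}^{2\Gamma_*}\frac{\Gamma_*}{\epsilon}\,d\epsilon .
$$

This proves (5). ∎

## C Proof of Theorem 2

**Step 1: Layers.** Let $D_\ell$ be the ball of activation matrices with Frobenius norm at most $\|X\|_F\prod_{j\le\ell}s_j$, and let $a_0=X$. For each admissible $A_\ell$, the map $Z\mapsto\sigma_\ell(A_\ell Z)$, applied columnwise, is $s_\ell$-Lipschitz and sends $D_{\ell-1}$ into $D_\ell$.

**Step 2: Widths.** Fix $Z\in D_{\ell-1}$. Let $G$ be a standard Gaussian matrix with rows $g_j\in\mathbb R^m$. Sudakov–Fernique and translation invariance give

$$
w(\mathcal F_\ell(Z))\le\mathbb E\sup_{\|V\|_{2,1}\le b_\ell}\langle G,VZ\rangle=b_\ell\,\mathbb E\max_j\|Zg_j\|.
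$$

The function $g\mapsto\|Zg\|$ has mean and Lipschitz constant at most $\|Z\|_F$. By Gaussian concentration,

$$
\mathbb E\max_j\|Zg_j\|\le(1+\sqrt{2\ln h})\|Z\|_F\le2\sqrt{\ln(2h)}\,\|Z\|_F.
$$

Thus $\mathcal W\le2\|X\|_FSB\sqrt{\ln(2h)}$, and (4) gives (a).

Under a Frobenius constraint, the width is instead at most $R_\ell\,\mathbb E\|GZ^\top\|_F\le R_\ell\sqrt h\,\|Z\|_F$. The rest of the proof is unchanged.

**Step 3: Shattering.** Suppose $m$ points of the unit ball are shattered at margin $\gamma$. By Hoeffding's inequality and greedy selection, there are at least $e^{m/8}$ sign vectors with pairwise Hamming distances exceeding $m/4$. The corresponding output vectors have pairwise distances exceeding $\gamma\sqrt m$. Since $\|X\|_F^2\le m$, part (a) gives (b).

**Step 4: Margins.** The ramp loss $\min\{1,(1-\mu_f/\gamma)_+\}$ lies between the indicators of $\mu_f\le0$ and $\mu_f\le\gamma$. It is $2/\gamma$-Lipschitz in the network output. Append it as one more layer, with values in $\mathbb R^m$ and Gaussian width zero.

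By (5), the set of loss vectors has Gaussian width at most $C\ln(2m)\mathcal W/\gamma$. Its empirical Rademacher complexity $\hat{\mathfrak R}$ is at most $\sqrt{\pi/2}/m$ times that width.

For a $[0,1]$-valued class, with probability at least $1-\delta$, every expectation exceeds its empirical mean by at most $2\hat{\mathfrak R}+3\sqrt{\ln(2/\delta)/(2m)}$ (Mohri et al., 2018, Theorem 3.3). This gives (c). ∎

## D Proof of Theorem 3

All activations below are positively homogeneous. Dividing layer $\ell$ by $s_\ell$ and the margin by $S$, we may assume that $s_\ell=1$ and $B=\sum_\ell b_\ell$. All shattering levels will be zero.

**Step 1: Writing across layers.** Let $\theta>0$, and let $V$ be an entrywise nonnegative square matrix with

$$V^2=0,\qquad\|V\|\le1,\qquad\theta\|V\|_{2,1}\le B.$$

Set

$$
\theta_\ell=\frac{\theta b_\ell}{B},\qquad M_\ell=\frac{I}{1+\theta_\ell},\qquad A_\ell=\frac{I+\theta_\ell V}{1+\theta_\ell}.
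$$

Then $\|A_\ell\|\le1$ and $\|A_\ell-M_\ell\|_{2,1}\le b_\ell$. On nonnegative inputs every ReLU acts as the identity, so these layers compute

$$
x\mapsto\kappa(I+\theta V)x,\qquad\kappa=\prod_\ell(1+\theta_\ell)^{-1}\ge e^{-\theta}. \tag{6}
$$

Neither $\kappa$ nor the references depend on $V$.

We use index coordinates $e_1,\dots,e_m$ and two further coordinates $e_+,e_-$. Write $u=(e_++e_-)/\sqrt2$ and $o=(e_+-e_-)/\sqrt2$.

**Step 2: Part (c).** Take $m=\lfloor B^2/(36\gamma^2)\rfloor$ and $\theta=B\le1$. For $y\in\{\pm1\}^m$, let

$$V=(2m)^{-1/2}\sum_ie_{y_i}e_i^\top.$$

This matrix has at most two nonzero rows, so $\|V\|\le\|V\|_{2,1}\le\sqrt2\,\|V\|_F=1$. On input $e_i$, the frozen output $o^\top$ returns $y_i\kappa B/(2\sqrt m)$. Its magnitude is at least $\gamma$, since $\kappa\ge1/3$. The width is $m+2\le h$. This proves (c).

**Step 3: A sparse code.** For (a) and (b), take

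$$\theta=24\gamma\le\min\{1,B\}/6,\qquad k=\lfloor B^2/\theta^2\rfloor.$$

Let $q=4^{r+1}$ be the largest power of four with $2kq\le h$. Since $k\le h^{2/3}/576$, we have $4^r>18h^{1/3}$. Hence $m:=kr\ge c(B/\gamma)^2\ln(2h)$.

At most $2^kq^{k/2}$ words of $[q]^k$ agree with a given word in more than $k/2$ positions. Greedy selection therefore gives $(\sqrt q/2)^k=2^m$ words with pairwise agreement at most $k/2$. Index them by $y\in\{\pm1\}^m$.

Add $kq$ new coordinates. Let $v_y$ be the concatenation of the one-hot encodings of the symbols of word $y$, divided by $\sqrt k$. Then

$$
v_y\ge0,\qquad\|v_y\|=1,\qquad\|v_y\|_1=\sqrt k,\qquad\langle v_y,v_{y'}\rangle\le\tfrac12\quad(y\ne y').
$$

Including one spare coordinate for Step 6, the width is $3+m+kq\le2kq\le h$.

Use the inputs $x_i=(u+\theta e_i)/2$ and the matrix $V=v_yu^\top$. By (6), the state after $L$ layers is $(\kappa/2)a_p$, where

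$$
a_p=u+\alpha p,\qquad p=\frac{e_i+v_y}{\sqrt2},\qquad\alpha=\sqrt2\,\theta<\tfrac14 .
$$

As $(i,y)$ varies, the vectors $p$ are distinct nonnegative unit vectors, orthogonal to $u$ and $o$. Their pairwise inner products are at most $3/4$. Give each one the label $y_p=y_i$. Since $\kappa\ge e^{-1/6}$, we have $\kappa\alpha\ge24\gamma$.

**Step 4: Part (a).** Define

$$
\sigma_L(a)=\tfrac12\Big(\max_{p:\,y_p=1}\langle p,a\rangle-\max_{p:\,y_p=-1}\langle p,a\rangle\Big).
$$

This map is 1-Lipschitz and positively homogeneous, and $y_p\sigma_L(a_p)\ge\alpha/8$. The network's margin is therefore at least $\kappa\alpha/16\ge\gamma$.

**Step 5: Reading by projections.** For (b), let

$$
n_p=p-\tfrac{3\alpha}{4}u-\tfrac12y_p\,o,\qquad\nu=\|n_p\|^2\in[1,\tfrac32],
$$

and let $\Pi_p$ be the projection onto the halfspace $\{a:\langle n_p,a\rangle\le0\}$. Put $\beta=\alpha/(4\nu)\in[\alpha/6,\alpha/4]$. Since $\langle n_p,a_p\rangle=\alpha/4$,

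$$
a_p':=\Pi_p(a_p)=\big(1+\tfrac34\alpha\beta\big)u+(\alpha-\beta)p+\tfrac\beta2y_p\,o .
$$

For $\tilde p\ne p$,

$$
\langle n_{\tilde p},a_p\rangle\le0,\qquad
\langle n_{\tilde p},a_p'\rangle\le\tfrac34(\alpha-\beta)-\tfrac34\alpha+\tfrac\beta4<0 .
$$

Thus applying every projection once, in any fixed order, sends each $a_p$ to $a_p'$. The projections are positively homogeneous, so the output $o^\top$ then has margin

$$\kappa\beta/4\ge\kappa\alpha/24\ge\gamma.$$

**Step 6: Each projection is a ReLU layer.** Let $\bar n=n_p/\sqrt\nu$, and define the linear isometry

$$
J_pa=\big(a-\langle\bar n,a\rangle\bar n,\ -\langle\bar n,a\rangle\big).
$$

If the first block $z=a-\langle\bar n,a\rangle\bar n$ is nonnegative, then

$$J_p^\top\operatorname{ReLU}(J_pa)=a-\langle\bar n,a\rangle_+\,\bar n=\Pi_p(a).$$

We check that $z\ge0$ for every state $a$ that reaches this projection.

- On coordinates other than $e_\pm$, both $a$ and $\bar n$ are nonnegative. If $\langle\bar n,a\rangle\le0$, then $z\ge0$ there. Otherwise $a=a_p$, and $z=a_p'$ is again nonnegative there.
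- Every state satisfies $\|a-u\|\le5\alpha/4$. Hence $\|z-u\|\le\|a-u\|+|\langle\bar n,u\rangle|\le2\alpha<1/2$. The coordinates $e_\pm$ of $u$ equal $1/\sqrt2$, so those of $z$ are positive.

Enumerate the vectors as $p_1,\dots,p_t$. Append the frozen matrices

$$J_{p_1},\quad J_{p_2}J_{p_1}^\top,\quad\dots,\quad J_{p_t}J_{p_{t-1}}^\top,\quad o^\top J_{p_t}^\top,$$

with ReLUs between them. They have spectral norm at most one and do not depend on the labeling. This proves (b). ∎

## E Proof of Proposition 1

**Step 1: Codes.** Fix $N\ge2$ and $J=\lceil\log_2N\rceil$. Split $\mathbb R^n$ into blocks of dimensions $4,4^2,\dots,4^N$, so that $\ln n=\Theta(N)$. Let $\mathcal C_k\subset\{\pm1\}^{4^k}$ be a maximal set with pairwise Hamming distances at least $4^k/4$.

Every sign vector is within distance $4^k/4$ of $\mathcal C_k$. The signs and magnitudes of a Gaussian vector are independent, so choosing a codeword near its sign vector gives the lower bound in

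$$1/\sqrt{2\pi}\le w(4^{-k}\mathcal C_k)\le1.$$

The upper bound holds for any subset of the cube.

**Step 2: Layers.** For $v\in\prod_k\mathcal C_k$, let $\iota(v)=2^{-J}(4^{-k}v_k)_k$. The first family consists of the constant maps with values $\iota(v)$, so $w_1\le2^{-J}N\le1$. The second consists of the maps $f_v:\mathbb R^n\to\mathbb R^n$ given by

$$
f_v(z)_k=4^{-k}v_k\min_{1\le j\le k-J}\big(1-2^{j+J+1}\|z_j-\iota(v)_j\|\big)_+ ,
$$

where an empty minimum equals one. These maps are 3-Lipschitz, because

$$
\|f_v(z)-f_v(z')\|^2\le\sum_k4^{-k}\sum_{j\le k-J}4^{j+J+1}\|z_j-z_j'\|^2\le\tfrac{16}{3}\|z-z'\|^2.
$$

Since $f_v(\iota(v))=(4^{-k}v_k)_k$, we have $w(\mathcal Y)\ge N/\sqrt{2\pi}$.

**Step 3: Width at a fixed input.** Fix $z$, and let $v_j^*\in\mathcal C_j$ minimize $\|z_j-2^{-J}4^{-j}v_j^*\|$. Distinct scaled codewords in block $j$ are at least $2^{-j-J}$ apart. So if $v_j\ne v_j^*$, all blocks $k\ge j+J$ of $f_v(z)$ vanish.

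Taking the first such $j$, we see that all but at most $J$ blocks of $f_v(z)$ equal $4^{-k}v_k^*$ times a number in $[0,1]$. Hence

$$
w(\mathcal F_2(z))\le\sum_k4^{-k}\,\mathbb E|\langle g_k,v_k^*\rangle|+J\,\mathbb E\max_k4^{-k}\|g_k\|_1\le1+2J.
$$

The last step uses that $4^{-k}\|g_k\|_1$ has mean at most $1$ and standard deviation at most $2^{-k}$. Thus $\mathcal W\le4+2J=O(\ln\ln n)$, while $w(\mathcal Y)=\Omega(\ln n)$. ∎
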